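# A Duality-Free Approach to Log-Robust Portfolio Management

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Kawas and Thiele that Log-robust portfolio management reduces to linear programming. The setting is theirs: there is one period, short positions are ruled out, and the continuously compounded rates of return depend affinely on parameters constrained by ranges and a budget of uncertainty. Our argument rests on one observation. The growth factor of a portfolio is the arithmetic mean of the stocks' growth factors under the initial weights, and their harmonic mean under the terminal weights. Comparing each with a geometric mean bounds the optimal wealth from both sides. The proof needs two applications of Jensen's inequality, one derivative, and the sorting of $n$ numbers, and it uses no duality or minimax theorem. It treats independent and correlated assets together, and shows that the robust problem and the linear program have exactly the same optimal allocations.

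**Keywords:** robust optimization, portfolio management, linear programming, Jensen's inequality.

## 1 Introduction

Robust portfolio management evaluates an allocation by its worst outcome over a set of scenarios. Bertsimas and Sim (2004) controlled the size of that set through a budget of uncertainty, and obtained a linear program when wealth is linear in the uncertain parameters. Kawas and Thiele (2008) placed the budget on the drivers of the continuously compounded rates of return, so that wealth becomes a sum of exponentials. Their main result is that, without short sales, this *Log-robust* problem is still solved exactly by a linear program. They state it for independent assets (their Theorem 2.3), for a special correlated case (Theorem 3.3), and for general correlation (Theorem 3.5). Short sales destroy convexity and are studied separately in Kawas and Thiele (2011).

The original proof, which is the only one we have found in the literature, dualizes the inner minimization and solves its stationarity conditions. It then changes variables, eliminates the allocation by a second Lagrangian argument, rescales the multipliers, and optimizes over the scale. For general correlation it is given as a sketch, which involves the inverse square root of the covariance matrix. Luxenberg, Schiele and Boyd (2022) study a related worst-case problem for bonds. They also dualize the inner problem, obtaining a relative entropy program, and they show that linearizing the logarithm of the portfolio value gives a conservative estimate.

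The purpose of this paper is to prove the theorem directly. We compare worst-case wealth with the worst-case *average* of the continuously compounded rates of return. The arithmetic-geometric mean inequality bounds the former from below in terms of the latter. The key step is that the reverse bound holds for another portfolio, namely the one into which the original portfolio drifts in its own worst case. The two criteria therefore lead to the same optimum.

The ingredients are classical. The lower bound is the nonnegativity of the excess growth rate (Fernholz and Shay (1982), Pal and Wong (2013)), and is the same kind of estimate as that of Luxenberg et al. The drifted weights are the gradient of the log-sum-exp function (Boyd and Vandenberghe (2004)). They drive the portfolio algorithm of Cover (1984), and they are implicit in Kawas and Thiele's proof as rescaled multipliers. The linear description of the budgeted worst case, Lemma 2.2 below, is due to Bertsimas and Sim (2004); we verify it by the greedy knapsack rule of Dantzig (1957). To our knowledge, what is new is the use of the drifted portfolio to obtain the upper bound without duality.

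**Contributions.** For the one-period model without short sales:

- We prove the linear programming reformulation from Jensen's inequality, without Lagrange multipliers, constraint qualifications, linear programming duality or a minimax theorem.
- We cover all three versions of the theorem with one argument, valid for every budget $\Gamma\ge 0$ and every covariance matrix, singular or not.
- We obtain both directions of the statement about allocations: each solution of the linear program gives an optimal portfolio, and each optimal portfolio arises in this way.

**Outline.** Section 2 treats general correlated assets. Section 3 reads off the two special cases, and Section 4 concludes. The complete proofs are collected in Appendix A.

## 2 Portfolio Management with Correlated Assets

### 2.1 Generalities

Our notation follows Kawas and Thiele (2008).

- $n$: the number of stocks.
- $T>0$: the time horizon.
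- $w_0>0$: the initial wealth.
- $\mu_i,\sigma_i$: the drift and volatility of stock $i$.
- $k_i=\exp[(\mu_i-\sigma_i^2/2)T]$: the nominal growth factor of stock $i$.
- $Q^{1/2}$: the symmetric positive semidefinite square root of the covariance matrix $Q$.
- $c>0$: the half-width of the range forecasts.
- $\Gamma\ge0$: the budget of uncertainty, not necessarily an integer.
- $x_i$: the amount of money placed in stock $i$.

The scenarios form the nonempty, compact, convex set

$$
U=\Big\{y\in\mathbb R^n:\ \sum_{j=1}^n|y_j|\le\Gamma,\ \ |y_j|\le1\ \ \forall j\Big\}.
$$

In scenario $y$, the price of stock $i$ is multiplied by $e^{r_i(y)}$, where

$$
r_i(y)=\ln k_i+\sqrt T\,c\sum_{j=1}^nQ^{1/2}_{ij}\,y_j .
$$

### 2.2 Problem Setup

The Log-robust problem is

$$
\begin{aligned}
\max_x\quad&\min_{y\in U}\ \sum_{i=1}^n x_i\,e^{r_i(y)}\\
\text{s.t.}\quad&\sum_{i=1}^n x_i=w_0,\qquad x_i\ge0\ \ \forall i.
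\end{aligned}
\tag{1}
$$

Write $x=w_0p$, with $p$ in the simplex $\Delta=\{p\in\mathbb R^n: p\ge0,\ \sum_ip_i=1\}$, and define

$$
W(p)=\min_{y\in U}\sum_{i=1}^np_i\,e^{r_i(y)},
\qquad
L(p)=\min_{y\in U}\sum_{i=1}^np_i\,r_i(y).
$$

Thus $W(p)>0$ is the worst-case wealth per dollar invested, and $L(p)$ is the worst-case average return. Problem (1) maximizes $w_0W(p)$ over $\Delta$.

### 2.3 Problem Reformulation

The first lemma disposes of the exponentials.

**Lemma 2.1 (Initial and terminal weights)** *Let $p\in\Delta$, let $y^*\in U$ attain the minimum defining $W(p)$, and define the terminal weights $q\in\Delta$ by*

$$
q_i=\frac{p_i\,e^{r_i(y^*)}}{W(p)} .
$$

*Then*

$$
e^{L(p)}\ \le\ W(p)\ \le\ e^{L(q)}. \tag{2}
$$

*If the second inequality is an equality, then $q=p$.*

The second lemma expresses $L$ through linear constraints.

**Lemma 2.2 (Worst-case average return; Bertsimas and Sim (2004))** *Let $\chi\in\Delta$ and $b=\sqrt T\,c\,Q^{1/2}\chi$. Then*

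$$
L(\chi)=\max\Big\{\sum_{i=1}^n\chi_i\ln k_i-\eta\,\Gamma-\sum_{j=1}^n\xi_j\ :\ \eta\ge0,\ \ \xi_j\ge0,\ \ \eta+\xi_j\ge|b_j|\ \ \forall j\Big\},
$$

*and the maximum is attained.*

Maximizing over the simplex now gives the main result.

**Theorem 2.3 (Optimal wealth and allocation; Kawas and Thiele (2008), Theorem 3.5)** *Consider the linear program*

$$
\begin{aligned}
F(\Gamma)=\max_{\eta,\chi,\xi}\quad&\sum_{i=1}^n\chi_i\ln k_i-\eta\,\Gamma-\sum_{i=1}^n\xi_i\\
\text{s.t.}\quad&\eta+\xi_i-\sqrt T\,c\sum_{j=1}^nQ^{1/2}_{ij}\chi_j\ge0\quad\forall i,\\
&\eta+\xi_i+\sqrt T\,c\sum_{j=1}^nQ^{1/2}_{ij}\chi_j\ge0\quad\forall i,\\
&\sum_{i=1}^n\chi_i=1,\\
&\eta\ge0,\quad\chi_i,\ \xi_i\ge0\quad\forall i.
\end{aligned}
\tag{3}
$$

*(i) Problems (1) and (3) both have optimal solutions, and the optimal value of Problem (1) equals $w_0\exp(F(\Gamma))$.*

*(ii) An allocation $x$ is optimal for Problem (1) if and only if $x=w_0\chi$ for some optimal solution $(\eta,\chi,\xi)$ of Problem (3).*

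**Remarks.**

- The functions $W$ and $e^L$ differ in general. At $\Gamma=0$ they are the weighted arithmetic and geometric means of the $k_i$. It is their maxima and maximizers over $\Delta$ that agree.
- For an optimal portfolio, the proof gives $q=p$ in each of its worst-case scenarios. In such a scenario, every stock held therefore earns exactly $r_i(y^*)=F(\Gamma)$.
- Lemma 2.1 uses only that the return vectors form a nonempty compact convex set. The identity $\max_\Delta W=\exp(\max_\Delta L)$ and the equality of the maximizers hold for any such set, by the same proof.
- The argument needs $q$ to be an admissible portfolio, so it does not automatically extend to additional constraints on the allocation.

## 3 Special Cases

The other two versions of the theorem follow by deleting redundant constraints.

**Corollary 3.1 (Nonnegative square root and independent assets)**

*(i) If all entries of $Q^{1/2}$ are nonnegative, Theorem 2.3 holds with the second group of constraints removed from Problem (3).*

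*(ii) If the assets are independent, so that $Q^{1/2}=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$, Theorem 2.3 holds with the first two groups of constraints replaced by*

$$
\eta+\xi_i-\sigma_i\sqrt T\,c\,\chi_i\ge0\quad\forall i.
$$

Parts (i) and (ii) are, respectively, Theorems 3.3 and 2.3 of Kawas and Thiele (2008).

## 4 Conclusions

We have proved the linear programming reformulation of the one-period Log-robust problem without short sales by elementary inequalities. A portfolio guarantees at least the exponential of its own worst-case average return, and at most the exponential of the worst-case average return of the portfolio into which it drifts. Optimizing worst-case wealth is therefore the same as optimizing worst-case average return, and under a budget of uncertainty the latter is a linear program.

## A Proofs

We use Jensen's inequality for the exponential: if $p\in\Delta$ and $u\in\mathbb R^n$, then $\sum_ip_ie^{u_i}\ge\exp(\sum_ip_iu_i)$, with equality only if the $u_i$ with $p_i>0$ are all equal.

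### A.1 Proof of Lemma 2.1

Write $r_i^*=r_i(y^*)$. Jensen's inequality with weights $p$ gives the first bound:

$$
W(p)=\sum_ip_ie^{r_i^*}\ \ge\ \exp\Big(\sum_ip_ir_i^*\Big)\ \ge\ e^{L(p)}.
$$

For any $y\in U$, the segment from $y^*$ to $y$ lies in $U$. The wealth $\sum_ip_ie^{r_i(\cdot)}$ is smallest at $y^*$, so its derivative at $y^*$ along this segment is nonnegative. Since the $r_i$ are affine, this reads

$$
\sum_ip_ie^{r_i^*}\big(r_i(y)-r_i^*\big)\ge0 .
$$

Dividing by $W(p)$ gives $\sum_iq_ir_i(y)\ge\sum_iq_ir_i^*$ for all $y\in U$, that is, $L(q)=\sum_iq_ir_i^*$. Jensen's inequality with weights $q$ now gives the second bound:

$$
\frac1{W(p)}=\sum_i\frac{p_i}{W(p)}=\sum_iq_ie^{-r_i^*}\ \ge\ \exp\Big(-\sum_iq_ir_i^*\Big)=e^{-L(q)}.
$$

If equality holds here, then $e^{r_i^*}$ is constant on the common support of $q$ and $p$. That constant is $W(p)$, so $q=p$. □

### A.2 Proof of Lemma 2.2

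By symmetry of $Q^{1/2}$, we have $\sum_i\chi_ir_i(y)=\sum_i\chi_i\ln k_i+\sum_jb_jy_j$. For every $y\in U$ and every feasible $(\eta,\xi)$,

$$
-\sum_jb_jy_j\ \le\ \sum_j(\eta+\xi_j)|y_j|\ \le\ \eta\,\Gamma+\sum_j\xi_j. \tag{4}
$$

It suffices to find one such $y$ and $(\eta,\xi)$ for which (4) holds with equality.

Number the coordinates so that $|b_1|\ge\dots\ge|b_n|$, and spend the budget in this order. That is, take $|y_j|=\min\{1,\max\{\Gamma-j+1,0\}\}$, with signs such that $b_jy_j\le0$. Let $\eta=|b_{\lfloor\Gamma\rfloor+1}|$ if $\Gamma<n$, and $\eta=0$ otherwise. Let $\xi_j=\max\{|b_j|-\eta,0\}$. Then $y\in U$ and $(\eta,\xi)$ is feasible.

The first inequality in (4) is tight because $\eta+\xi_j=|b_j|$ whenever $y_j\ne0$. The second is tight because $|y_j|=1$ whenever $\xi_j>0$, and $\sum_j|y_j|=\Gamma$ whenever $\eta>0$. □

### A.3 Proof of Theorem 2.3

The function $L$ is continuous because the $r_i$ are bounded on $U$, so it attains its maximum on $\Delta$. By Lemma 2.2, this maximum is $F(\Gamma)$, and the maximizers are exactly the $\chi$-components of the optimal solutions of Problem (3).

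For every $p\in\Delta$, Lemma 2.1 gives

$$
e^{L(p)}\ \le\ W(p)\ \le\ e^{L(q)}\ \le\ e^{F(\Gamma)}.
$$

Hence no portfolio has $W(p)>e^{F(\Gamma)}$, and every maximizer of $L$ has $W(p)=e^{F(\Gamma)}$. This proves (i) and the "if" part of (ii).

Conversely, if $W(p)=e^{F(\Gamma)}$, the last two inequalities are equalities. Lemma 2.1 then gives $q=p$, so $L(p)=F(\Gamma)$ and $p$ maximizes $L$. □

### A.4 Proof of Corollary 3.1

If $Q^{1/2}$ has nonnegative entries, the second group of constraints in Problem (3) follows from the nonnegativity of $\eta$, $\xi$ and $\chi$. This proves (i). Substituting $Q^{1/2}=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ into (i) gives (ii). □
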